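# Spatial contiguity and the cost of finding imaging-genetics bi-cliques: an algorithm with matching low-degree and statistical query bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An imaging-genetics dense bi-clique (IGDB) pairs an arbitrary set of SNPs with spatially contiguous voxels. We ask how much contiguity alone lowers the signal needed to find it efficiently. We consider an $m\times n$ matrix of association statistics with independent standard Gaussian noise. One block has effects of magnitude at least $\mu$, with one sign per SNP. Its sides are of polynomial size and polynomially smaller than $\sqrt m$ and $\sqrt n$.

Set $\lambda=\log n$ for unrestricted voxel sets, $\lambda=1$ for connected clusters in a three-dimensional grid, and $\lambda=1/\log n$ for connected clusters in a two-dimensional grid. For $\mu$ above a small negative power of $n$, we recover the block exactly in time $n^{O(1+\lambda/\mu^2)}$, whatever the cluster's shape. For worst-case shapes and $\mu^2\le c\lambda$, we prove that detection requires $n^{\Omega(\lambda/\mu^2)}$ statistical queries, and that polynomial tests require degree $\Omega(\lambda\log n/\mu^2)$. By these two standard measures, contiguity saves one logarithmic factor in sample size in a volume and two on a surface. The surface lower bound rests on a new random planar path with exponential intersection moments of optimal order. This path also settles the order of the minimax threshold for detecting an undirected trail in a single noisy image.

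**Keywords:** bi-clique, computational limits, imaging-genetics, intersection tails, spatial contiguity, voxel-wise GWAS

## 1 Introduction

Voxel-wise genome-wide association analysis tests around $10^{12}$ SNP-voxel pairs, and correcting each test for multiplicity calls for very large cohorts. Wu et al. (2021) proposed to gain power by testing whole bi-cliques. Their IGDB joins a set of SNPs to a union of contiguous voxel clusters. Their power theorem concerns sides as small as $n^\epsilon$, but their guarantee for efficient extraction concerns sides of order $n^{1/2+\epsilon}$. Contiguity is used only after extraction.

Without spatial structure, a gap of this kind is expected. The statistical limits of submatrix detection are known (Butucea and Ingster, 2013; Knight and Chhor, 2026), and reductions from planted clique indicate that efficient procedures cannot attain them (Ma and Wu, 2015; Brennan et al., 2018). Recent planted clique algorithms still operate at the square-root scale (Kunisky and Mao, 2026). Polynomial gaps also persist in sparse principal component analysis with path or tree constraints (Wang et al., 2023).

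Contiguity has been studied mainly for a single image (Arias-Castro et al., 2008, 2011; Arias-Castro and Grimmett, 2013; Berger and Peres, 2013). In three dimensions, the unpredictable paths of Benjamini et al. (1998) can hide a small constant signal. In two dimensions, a directed or undirected path across an $N\times N$ box is detectable when $\mu^2\gg1/\log N$. The best lower bound we know of requires $\mu^2\ll 1/(\log^2N\log\log N)$ (Arias-Castro et al., 2008; Chatterjee and Zeitouni, 2018).

In this study, we treat both the SNP set and the cluster shape as unknown, under independent Gaussian noise. We show that an IGDB with sides $n^\epsilon$ and any fixed effect size can be extracted in polynomial time. On a surface, the squared effect may even decrease like $1/\log n$. We then prove lower bounds of the same order for low-degree polynomials and statistical query algorithms. The main new ingredient is a random planar curve, which also closes the single-image gap for undirected paths.

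## 2 Motivating Example

The Human Connectome Project data analyzed by Wu et al. (2021) contain about $1.06\times10^7$ SNPs and 117,139 voxels. A Bonferroni correction over all pairs requires $|z|$ to exceed about 7.6. The square roots of the two dimensions are about 3,250 and 340.

Suppose that 100 SNPs act weakly on a thin tract of 200 voxels. Both sides are below the square-root scale, and averaging over balls dilutes the signal because the tract is thin. All that the analyst knows is that the tract is connected. We quantify the asymptotic value of this knowledge.

## 3 Methods

### 3.1 Background and notations

Let $U$ be a set of $m$ SNPs and $V$ a set of $n$ voxels. We observe
$$\boldsymbol W=\boldsymbol\Theta+\boldsymbol Z\in\mathbb R^{U\times V},$$
where $\boldsymbol Z$ has independent $N(0,1)$ entries. This is the Gaussian counterpart of the independent-edge model of Wu et al. (2021). It is exact for linear regression with orthogonal standardized genotypes and independent standard Gaussian errors. With $L$ subjects, a standardized effect $\beta$ then gives a mean of $\beta\sqrt L$.

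We distinguish two cases.

* **Case 0:** $\boldsymbol\Theta=0$.
* **Case 1:** There are a set $S_0$ of at least $k$ SNPs, signs $s_u\in\{-1,1\}$, and an admissible voxel set $T_0$ such that $s_u\Theta_{uv}\ge\mu$ on $S_0\times T_0$ and $\Theta_{uv}=0$ elsewhere.

### 3.2 IGDB in three geometries

Admissibility depends on a size $\ell$ and on the geometry. Connectedness refers to nearest neighbors in the grid.

| Geometry | $V$ | $T_0$ is admissible if it contains | $\lambda$ |
|---|---|---|---|
| Free | any set | $\ell$ voxels | $\log n$ |
| Volume | $\{1,\dots,N\}^3$ | a connected set of $\ell$ voxels | $1$ |
| Surface | $\{1,\dots,N\}^2$ | a connected set of $\ell$ voxels | $1/\log n$ |

Thus $T_0$ may consist of several clusters, only one of which has to be large. We fix $\epsilon>0$, let $n\to\infty$, and use the conditions
$$k\ge n^\epsilon,\qquad \ell\ge n^\epsilon,\qquad m\le n^{1/\epsilon},\tag{1}$$
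$$k\le m^{1/2-\epsilon},\qquad \ell\le n^{1/2-\epsilon}.\tag{2}$$
Condition (2) is needed only for lower bounds. Positive constants $c,C$ may change between lines and depend at most on $\epsilon$.

### 3.3 Graph properties of contiguous clusters

A family of clusters is hard to detect if two independent random members rarely have a large overlap (Addario-Berry et al., 2010). Our first theorem controls this overlap in the plane.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every integer $\ell\ge2$, there is a random self-avoiding lattice path $T\subset[0,\ell]\times[-\ell,\ell]$ from $(0,0)$ to $(\ell,0)$ such that, for an independent copy $T'$,*
$$\mathbb E\exp\left(\frac{c\,|T\cap T'|}{\log\ell}\right)\le2 .$$

The path is a random snowflake curve that bends by about $(\log\ell)^{-1/2}$ at each of $\log\ell$ scales. As in Jones (1990), its length is governed by the sum of the squared angles, which stays bounded. Its direction performs a random walk across scales, so two copies seldom stay aligned. The curve is allowed to spiral and is therefore not a directed path.

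**Lemma 1.** *Suppose $2\le\ell\le n^{1/2-\epsilon}$ and $n$ is large. In each geometry there is a random admissible set $T$ of exactly $\ell$ voxels such that $\mathbb E e^{\kappa|T\cap T'|}\le3$, where $T'$ is an independent copy and $\kappa=c\lambda$.*

## 4 Estimation and Inference

### 4.1 IGDB estimation

We first need a test for one image, with errors small enough to be repeated over all small SNP sets. Put $\delta=\epsilon/6$.

**Lemma 2.** *Suppose $\ell\ge n^\epsilon$ and $n$ is large. There is a constant $A=A(\epsilon)$ such that, in each geometry and for each integer $1\le M\le n^\delta$, a polynomial-time test of $y\sim N(f,I_n)$ has the following properties.*

1. *If $f=0$, it rejects with probability at most $e^{-M}$.*
2. *If $f\ge0$ everywhere and $f\ge\sqrt{A\lambda}$ on an admissible set, it rejects with probability at least $1-e^{-M}$.*

In a volume, the test uses the extent of supra-threshold clusters, as in Arias-Castro and Grimmett (2013). On a surface, it adapts the iterated quadratic statistic of Chatterjee and Zeitouni (2018).

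Algorithm 1 applies this test to sums of a few rows. Enumerating small seed sets goes back to Alon et al. (1998), and the splitting in Step 1 is the Gaussian cloning of Brennan et al. (2018).

---

**Algorithm 1** Extraction of a contiguous IGDB

**Input:** $\boldsymbol W$, the geometry, $\mu$, $\epsilon$. **Output:** $(\hat S,\hat T)$.

1. Draw an independent standard Gaussian matrix $\boldsymbol Z'$. Set $\boldsymbol W^{\pm}=(\boldsymbol W\pm\boldsymbol Z')/\sqrt2$, $r=\lceil2A\lambda/\mu^2\rceil$ and $M=\lceil2r\log(2m)\rceil$.
2. For every $r$-subset $R\subset U$ and every choice of signs $s'_u$, apply the test of Lemma 2 to $r^{-1/2}\sum_{u\in R}s'_u\boldsymbol W^+_{u\cdot}$. Mark $R$ if any of its tests rejects.
3. If no set is marked, return $(\emptyset,\emptyset)$. Otherwise let $S'$ be the union of a maximal family of disjoint marked sets, and let $q=|S'|$.
4. With $x=2\log n$, set $\hat T=\{v:\sum_{u\in S'}(W^-_{uv})^2>q+2\sqrt{qx}+2x\}$.
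5. Set $\hat S=\{u:|\sum_{v\in\hat T}W_{uv}|>2(|\hat T|\log m)^{1/2}\}$.

---

**Theorem 2.** *Assume (1) and $\mu^2\ge n^{-\epsilon/12}$. In each geometry, Algorithm 1 uses at most $n^{C(1+\lambda/\mu^2)}$ arithmetic operations. With probability tending to one, it returns $(\emptyset,\emptyset)$ in Case 0 and exactly $(S_0,T_0)$ in Case 1, uniformly over Case 1.*

The free geometry is included for comparison. Its tradeoff between time and signal is of a known type (Ding et al., 2024).

### 4.2 Limits of statistical inference of the IGDB

We use two standard restricted models of computation. The first consists of polynomials in the entries of $\boldsymbol W$. Failure at degrees much larger than $\log n$ is the usual evidence against polynomial-time tests (Kunisky et al., 2019).

The second is the statistical query model, which Feldman et al. (2017) applied to planted bi-cliques. The rows are independent samples from either $P_0=N(0,I_n)$ or
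$$P_T=(1-2k/m)\,N(0,I_n)+(2k/m)\,N(\mu\boldsymbol 1_T,I_n).$$
For admissible $T$, a sample of $m$ rows from $P_T$ falls under Case 1 with probability tending to one. An algorithm adaptively submits functions $\phi:\mathbb R^n\to[0,1]$. If $\phi$ has true mean $p$, the oracle $\mathrm{VSTAT}(m)$ may return any value within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$.

**Theorem 3.** *Assume (1) and (2). There is $c>0$ such that the following hold in each geometry.*

*(a) There is a prior on Case 1 for which*
$$\sup_{1\le\deg F\le c\lambda\log n/\mu^2}\ \frac{(\mathbb E_1F-\mathbb E_0F)^2}{\operatorname{Var}_0F}\longrightarrow0,$$
*where $F$ ranges over polynomials in $\boldsymbol W$ and the subscripts indicate the case.*

*(b) Let $\mu^2\le c\lambda$ and let $n$ be large. Any randomized algorithm that uses $\mathrm{VSTAT}(m)$ to distinguish $P_0$ from every $P_T$ with $T$ admissible, with success probability at least $2/3$, needs at least $n^{c\lambda/\mu^2}$ queries.*

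For a single image, the lower bound applies to all tests.

**Corollary 1.** *On a surface, let $n^\epsilon\le\ell\le n^{1/2-\epsilon}$. Consider testing $N(0,I_n)$ against $N(\mu\boldsymbol 1_T,I_n)$, where $T$ is an unknown connected set of $\ell$ voxels. The minimax sum of the two error probabilities tends to $0$ if $\mu^2\ge A/\log n$, and to $1$ if $\mu^2=o(1/\log n)$. The lower bound also holds for undirected paths joining two known points at distance $\ell$ on a horizontal line through the middle of the grid.*

In particular, the denominator $\log\ell$ in Theorem 1 has the smallest possible order.

## 5 Results for Sample Size

Substituting $\mu=\beta\sqrt L$ gives Table 1. For any fixed positive multiple of the listed sample size, Algorithm 1 succeeds in polynomial time. For sample sizes of smaller order, polynomials of degree $O(\log n)$ fail, and so do polynomially many statistical queries.

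**Table 1:** Critical sample sizes under (1) and (2), for worst-case cluster shapes.

| Geometry | Order of $L$ | Saving over Bonferroni |
|---|---|---|
| Free | $\log n/\beta^2$ | constant |
| Volume | $1/\beta^2$ | order $\log n$ |
| Surface | $1/(\beta^2\log n)$ | order $\log^2n$ |

By a union bound, an exhaustive scan detects the block once $L\ge C\log n/(\beta^2\min\{k,\ell\})$. A polynomial gap between this rate and Table 1 remains in all three geometries.

## 6 Discussion

Contiguity lets an efficient procedure find an IGDB of size $n^\epsilon$ at every fixed effect size. For this it must enter the search itself. The gain depends on the dimension of the imaging domain, and is larger on sheets than in volumes.

Several restrictions apply. We do not treat linkage disequilibrium, spatially correlated noise, or blocks containing null entries. The hard clusters are thin filaments, and thick clusters can be much easier to find. Theorem 3 concerns two restricted models. It does not cover all polynomial-time algorithms, and we do not claim that Algorithm 1 belongs to either model. The constants are large, and we report no numerical experiments. Theorem 1 does not settle the threshold for directed paths.

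## Appendix A: Proof of Theorem 1

Constants in this appendix are absolute. For a curve $\gamma$, let $[\gamma]$ be the set of lattice points whose closed centered unit cell meets $\gamma$. This set is connected, because the cells containing any given point form a connected set.

### A.1 Construction

Identify the plane with $\mathbb C$, and put
$$J=\lceil\log\ell\rceil,\qquad\theta=J^{-1/2},\qquad\eta=1/100,\qquad H(d)=\min(d,\theta d^{3/4}).$$
On $(0,1]$, $H$ is increasing, while $H(d)/d$ is nonincreasing and lies in $[\theta,1]$.

For $i\in\mathbb Z$, let $t_i=2^{i-1}$ if $i\le0$ and $t_i=1-2^{-i-1}$ if $i\ge0$. Write $d_i=\min(t_i,1-t_i)$ and $h_i=t_{i+1}-t_i$. Then $\{d_i,d_{i+1}\}=\{h_i,2h_i\}$.

A *generator* is a sequence of independent points $z_i$, where $z_i$ is uniform on the rectangle
$$|\operatorname{Re}z-t_i|\le d_i/10,\qquad|\operatorname{Im}z|\le\eta H(d_i).$$
Its chords $\omega_i=z_{i+1}-z_i$ satisfy
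$$0.7h_i\le\operatorname{Re}\omega_i\le1.3h_i,\qquad|\operatorname{Im}\omega_i|\le3\eta H(h_i).\tag{3}$$
Hence $|\omega_i|\le1/3$. Since $\sum_i\operatorname{Re}\omega_i=1$,
$$1\le\sum_i|\omega_i|\le1+C\sum_iH(h_i)^2/h_i\le1+C/J.\tag{4}$$

For an oriented segment $\sigma=[a,b]$, write $\sigma(\zeta)=a+(b-a)\zeta$ and $|\sigma|=|b-a|$. Its children are $\sigma_i=[\sigma(z_i),\sigma(z_{i+1})]$. Start from $[0,\ell]$ and continue for $J$ generations, with an independent generator at every node. The leaves have length at most 1. By (4), the descendants of $\sigma$ in any one generation have total length at most $C|\sigma|$.

For a leaf, let $\gamma_\sigma=\sigma$. For any other node, let $\gamma_\sigma$ be the concatenation of the curves $\gamma_{\sigma_i}$, together with $a$ and $b$. Let $\gamma$ be the curve of the root.

### A.2 Geometry

Define
$$K=\{\zeta:0\le\operatorname{Re}\zeta\le1,\ |\operatorname{Im}\zeta|\le8\eta H(\min(\operatorname{Re}\zeta,1-\operatorname{Re}\zeta))\}.$$
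Let $K_i$ be the part of $K$ with $t_i-d_i/10\le\operatorname{Re}\zeta\le t_{i+1}+d_{i+1}/10$. These sets cover $K\setminus\{0,1\}$, with each point in at most two of them. The set $K_i$ has diameter of order $h_i$ and area of order $h_iH(h_i)$.

Let $\zeta\in K$ and $p=z_i+\zeta\omega_i$. By (3),
$$\operatorname{Re}(p-z_i)\ge\tfrac12h_i\operatorname{Re}\zeta,\qquad\operatorname{Re}(z_{i+1}-p)\ge\tfrac12h_i(1-\operatorname{Re}\zeta).$$
In particular, $\operatorname{Re}p$ is at distance at least $0.9h_i$ from $\{0,1\}$. Using $h_iH(1/2)\le H(h_i)/2$, we also have
$$|\operatorname{Im}p|\le2\eta H(h_i)+1.3h_i\cdot8\eta H(1/2)\le7.2\eta H(h_i)\le8\eta H(0.9h_i).$$
Thus $p\in K_i$. It follows that $\tau(K)\subset\sigma(K)$ for every descendant $\tau$ of $\sigma$, and that $\gamma_\sigma\subset\sigma(K)$.

If also $p'=z_j+\zeta'\omega_j$ with $j>i$ and $\zeta'\in K$, comparison of real parts gives
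$$|p'-p|\ge\tfrac12\Big(h_i(1-\operatorname{Re}\zeta)+\sum_{i<q<j}h_q+h_j\operatorname{Re}\zeta'\Big).\tag{5}$$

We claim that the arc of $\gamma$ between any two of its points has length at most $C$ times their distance. First consider an endpoint $a$ of $\sigma=[a,b]$ and a point $x\in\gamma_{\sigma_i}$. The arc has length at most $C|\sigma|t_{i+1}$, while $|x-a|\ge0.45|\sigma|t_{i+1}$. The endpoint $b$ is symmetric.

For a general pair, take a deepest node whose curve contains both points. The claim is now clear if this node is a leaf or one of the points is its endpoint. Otherwise the points lie in different children. The claim then follows from the endpoint case and (5), since $|\zeta|\le2\operatorname{Re}\zeta$ and $|1-\zeta|\le2(1-\operatorname{Re}\zeta)$ on $K$.

Condition on an independent copy $\gamma'$, and let $G$ be its closed 4-neighborhood. The claim implies
$$\operatorname{area}(G\cap B(x,r))\le Cr\qquad\text{for all }x\text{ and all }r>0.\tag{6}$$

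### A.3 First moments

Let $\nu$ be the probability measure on $K$ whose real part is uniform on $[0,1]$ and whose imaginary part is conditionally uniform. Its density on $K_i$ is of order $1/H(h_i)$. Define
$$\Phi(\sigma)=|\sigma|\int\boldsymbol 1_G(\sigma(\zeta))\,\nu(d\zeta).$$
We bound the area of $G\cap\sigma(K_i)$ both by (6) and by the area of $\sigma(K_i)$. Since $h/H(h)\le1+h^{1/4}/\theta$ and $|\sigma|\le\ell$, this gives
$$\Phi(\sigma)\le C\sum_i\min\{h_i/H(h_i),\,|\sigma|h_i\}\le C(\theta^{-1}+J)\le CJ.\tag{7}$$

Let $\chi_i$ be uniform on the sector
$$\{\chi:h_i/2\le|\chi|\le2h_i,\ |\arg\chi|\le H(h_i)/h_i\}.$$
The sector contains $\omega_i$ and has area of order $h_iH(h_i)$. For fixed $\zeta\in K$, the linear map $(z_i,z_{i+1})\mapsto(z_i+\zeta\omega_i,\omega_i)$ has determinant one. Its image therefore has density at most $C/(h_iH(h_i))^2$, supported on the product of $K_i$ and the sector. Hence, for every $F\ge0$,
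$$h_i\,\mathbb EF(z_i+\zeta\omega_i,\omega_i)\le C\int_{K_i}\mathbb EF(p,\chi_i)\,\nu(dp).\tag{8}$$
The right side does not depend on $\zeta$.

Let $\mathcal D_g(\sigma)$ be the descendants $g$ generations below $\sigma$, and let $\mathbb E_\sigma$ denote expectation given $\sigma$. We claim that
$$\mathbb E_\sigma\sum_{\tau\in\mathcal D_g(\sigma)}\Phi(\tau)\le C_1\Phi(\sigma),\tag{9}$$
with $C_1\ge1$ independent of $g$. For $g\ge1$, condition on all generators strictly below $\sigma$. The contribution of the child $\sigma_i$ is $|\sigma||\omega_i|$ times the integral of $\boldsymbol 1_G(\sigma(z_i+\zeta\omega_i))$ against a fixed measure on $K$ of mass at most $C$. Applying (8) and summing over $i$ proves (9).

### A.4 Second moments

For a non-leaf $\tau$, put $Q(\tau)=\sum_{i<j}\Phi(\tau_i)\Phi(\tau_j)$. Set $Q=0$ at leaves. We show that
$$\mathbb E_\sigma\sum_{g\ge0}\sum_{\tau\in\mathcal D_g(\sigma)}Q(\tau)\le C_2J\,\Phi(\sigma).\tag{10}$$

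For $g=0$, nonadjacent children are independent given $\sigma$, and for adjacent children we bound one factor by (7). Together with (9), this gives $\mathbb E_\sigma Q(\sigma)\le CJ\Phi(\sigma)$. It remains to prove, for $1\le g<J$, that
$$\mathbb E_\sigma\sum_{\tau\in\mathcal D_g(\sigma)}Q(\tau)\le C\sqrt{J/g}\;\Phi(\sigma),\tag{11}$$
since $\sum_{g\le J}\sqrt{J/g}\le2J$.

*Step 1: pairs in different children.* For the generator at $\tau$, let $\Pi_\tau$ be the sum over $i<j$ of $|\omega_i||\omega_j|$ times the image of $\nu\otimes\nu$ under
$$(\zeta,\zeta')\mapsto(z_i+\zeta\omega_i,\ z_j+\zeta'\omega_j).$$
Let $\Delta$ be the second point minus the first. By (5),
$$|\Delta|\ge\big(h_ih_j(1-\operatorname{Re}\zeta)\operatorname{Re}\zeta'\big)^{1/2}.$$
Consequently,
$$\int|\Delta|^{-1}d\Pi_\tau\le C\Big(\sum_i\sqrt{h_i}\Big)^2\Big(\int_0^1x^{-1/2}dx\Big)^2\le C.\tag{12}$$

*Step 2: separating position from direction.* Suppose $\tau\in\mathcal D_g(\sigma)$ equals or descends from $\sigma_i$. In the coordinates of $\sigma$, its chord is $\omega_iP$. Here $\omega_i$ belongs to the generator at $\sigma$, and $P$ is a product of one chord from each of $g-1$ intermediate generators. Then
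$$Q(\tau)=|\sigma|^2|\omega_i|^2|P|^2\int\boldsymbol 1_G(\sigma(p))\,\boldsymbol 1_G(\sigma(p+\omega_iP\Delta))\,d\Pi_\tau,$$
where $p=z_i+\zeta\omega_i$ and $\zeta\in K$ is determined by the integration variable and the lower generators. Apply (8), and use the independence of $P$ and $\Pi_\tau$. The contribution of $\sigma_i$ to (11) is at most
$$C|\sigma|^2h_i\int_{K_i}\boldsymbol 1_G(\sigma(p))\left[\int\sum_\tau\mathbb E\big[|P|^2\boldsymbol 1_G(\sigma(p+\chi_iP\Delta))\big]\,d(\mathbb E\Pi)\right]\nu(dp),\tag{13}$$
where $\chi_i$ is independent of $P$ and $\mathbb E\Pi$ is the common mean of the measures $\Pi_\tau$.

*Step 3: spreading of the direction.* Let $\Lambda=\mathbb E\sum_j|\omega_j|$, and define the length-biased chord $\hat\omega$ by
$$\mathbb EF(\hat\omega)=\Lambda^{-1}\mathbb E\sum_j|\omega_j|F(\omega_j).$$
If $\hat P$ is a product of $g-1$ independent copies of $\hat\omega$, then
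$$\sum_\tau\mathbb E[|P|F(P)]=\Lambda^{g-1}\mathbb EF(\hat P),$$
and $\Lambda^{g-1}\le C$ by (4).

The law of $\hat\omega$ is invariant under conjugation. The term $j=0$ shows that $c\theta\le|\arg\hat\omega|\le\theta$ with probability at least $c$. Let $b$ be the number of factors of $\hat P$ with this property. It is binomial, so $\mathbb E(1+b)^{-1/2}\le Cg^{-1/2}$.

Condition on the moduli and absolute arguments of the factors. The signs of the arguments are then independent and fair. For integers $|q|\le1/\theta$, the $q$th Fourier coefficient of the law of $\arg\hat P$ is a product of cosines, of modulus at most $\exp(-cq^2\theta^2b)$. The Fejér kernel of degree $\lfloor1/\theta\rfloor$ is nonnegative, and is at least $c/\theta$ on $[-\theta/2,\theta/2]$. Therefore every arc of length $\theta$ has conditional probability at most
$$C\theta\sum_{|q|\le1/\theta}e^{-cq^2\theta^2b}\le C\big(\theta+(1+b)^{-1/2}\big)\le C(1+b)^{-1/2}.$$
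The last step uses $1+b\le J=\theta^{-2}$.

The argument of $\chi_i$ is uniform on an arc of length at least $2\theta$, and is independent of its modulus. Put $R=|\sigma|h_i|\hat P||\Delta|$. Conditionally, the point $\sigma(p+\chi_i\hat P\Delta)$ lies within $2R$ of $\sigma(p)$ and has planar density at most $C\theta^{-1}(1+b)^{-1/2}R^{-2}$. By (6), it belongs to $G$ with probability at most $C\theta^{-1}(1+b)^{-1/2}/R$. Multiplying by $|\hat P|$ and averaging gives
$$\sum_\tau\mathbb E\big[|P|^2\boldsymbol 1_G(\sigma(p+\chi_iP\Delta))\big]\le\frac{C\sqrt{J/g}}{|\sigma|h_i|\Delta|}.$$
Substitute this into (13), use (12), and sum over $i$. This proves (11), and hence (10).

### A.5 The exponential moment

Let $X(\sigma)$ be the sum of $\Phi$ over the leaves at or below $\sigma$. For a small constant $c_0$, put
$$\alpha=c_0/J,\qquad\Psi(\sigma)=\mathbb E_\sigma e^{\alpha X(\sigma)}-1.$$
We prove by induction from the leaves that
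$$\Psi(\sigma)\le4C_1\alpha\Phi(\sigma).\tag{14}$$
At a leaf, $\Phi\le1$, so $\Psi\le2\alpha\Phi$.

Suppose (14) holds for the children of $\tau$, and write $\Psi_i=\Psi(\tau_i)$. For small $c_0$, (7) and (9) give $\Psi_i\le1$ and $\sum_i\mathbb E_\tau\Psi_i\le1$. The subtrees are conditionally independent, so $1+\Psi(\tau)=\mathbb E_\tau\prod_i(1+\Psi_i)$. Expand the product as
$$1+\sum_i\Psi_i+\sum_{i<j}\Psi_i\Psi_j\prod_{q>j}(1+\Psi_q).$$

Given $\tau$, the variable $\Psi_q$ depends only on $z_q$ and $z_{q+1}$. The factor with $q=j+1$ is at most 2, and the product over $q\ge j+2$ is independent of $\Psi_i\Psi_j$. Applying Cauchy–Schwarz to its even and odd factors bounds its mean by $\exp(\frac32\sum_q\mathbb E_\tau\Psi_q)<5$. Thus
$$\Psi(\tau)\le\mathbb E_\tau\sum_i\Psi(\tau_i)+10(4C_1\alpha)^2\,\mathbb E_\tau Q(\tau).$$
If (14) holds strictly below $\sigma$, we may iterate this inequality from $\sigma$ to the leaves. By (9) and (10),
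$$\Psi(\sigma)\le\big(2C_1\alpha+160C_1^2C_2J\alpha^2\big)\Phi(\sigma).$$
This gives (14) when $c_0\le1/(80C_1C_2)$. At the root, (7) and (14) yield $\mathbb Ee^{\alpha X}\le2$ for small $c_0$.

A leaf $\tau$ that comes within distance 3 of $\gamma'$ has $\tau(K)\subset G$, so $\Phi(\tau)=|\tau|$. For each $v\in[\gamma]\cap[\gamma']$, the disc $B(v,2)$ contains at least unit length of $\gamma$, all within distance 3 of $\gamma'$. These discs have bounded overlap. Hence $|[\gamma]\cap[\gamma']|\le CX$.

Finally, choose by a fixed rule a self-avoiding path $T\subset[\gamma]$ from $0$ to $\ell$. It lies in the stated rectangle because $\gamma\subset\ell K$. ∎

## Appendix B: Proof of Lemma 1

**Surface.** Translate the path of Theorem 1 into $V$ and keep its first $\ell$ vertices.

**Free.** For uniform $\ell$-subsets, $\mathbb E\binom{|T\cap T'|}{j}\le(\ell^2/n)^j/j!$. Hence $\mathbb Ee^{\kappa|T\cap T'|}\le\exp(e^\kappa\ell^2/n)\le e$ for $\kappa=2\epsilon\log n$.

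**Volume.** We use the multiscale idea of Benjamini et al. (1998) and Häggström and Mossel (1998), applied to a folded curve so that $\ell$ may exceed $N$.

Let $w=\min\{N/4,\sqrt{n/(70\ell)}\}$. The grid $w\{1,\dots,\lfloor N/w\rfloor-1\}^3$ has a Hamiltonian path of length at least $n/(10w^2)\ge7\ell$. Let $\gamma_0:[0,7\ell]\to\mathbb R^3$ follow it at unit speed. Then $|\gamma_0(t)-\gamma_0(s)|\ge\frac12\min(|t-s|,w)$.

Put $J=\lfloor\log_2w\rfloor$ and $a_j=2^j/(100(j+1)^2)$. With independent $\xi_{ji}$ uniform in the unit ball, define
$$\gamma(t)=\gamma_0(t)+\sum_{j=0}^Ja_j\sum_{i\in\mathbb Z}\xi_{ji}\,(1-|2^{-j}t-i|)_+ .$$
The perturbation has Lipschitz constant at most $1/30$ and norm at most $w/50$. Thus $[\gamma]\subset V$, the curve is 2-Lipschitz, and
$$|\gamma(t)-\gamma(s)|\ge\tfrac14\min(|t-s|,w).\tag{15}$$
A unit cell contains $\gamma(t)$ for at most seven integers $t$. So $[\gamma]$ contains a connected set $T$ of exactly $\ell$ voxels.

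Condition on a copy $\gamma'$, and let $G$ be the closed 4-neighborhood of its points at integer times. By (15), $G$ has volume at most $Ca$ in any ball of radius $a\le w/100$. Also $|T\cap T'|\le CX$, where $X=\sum_{t=0}^{7\ell}\boldsymbol 1_G(\gamma(t))$.

For integers $t\ge s+2$, take the largest $j\le J$ with $2^{j+1}\le t-s$. Some $\xi_{ji}$ has coefficient in $[a_j/2,a_j]$ at time $t$ and coefficient zero at all times up to $s$. Conditioning on all the other variables gives
$$\mathbb P\big(\gamma(t)\in G\mid\gamma(t'),\,t'\le s\big)\le C/a_j^2.$$
These conditional probabilities, summed over all $t>s$, total at most
$$1+C\sum_{j<J}2^j/a_j^2+C\ell/a_J^2\le C_3,$$
because $\ell/w^2=O(n^{-1/6}+n^{-2\epsilon})$. Using $j=J$ likewise gives $\mathbb EX\le C_3$. Successive conditioning yields $\mathbb E\binom Xq\le C_3^q$ for every $q$. Therefore $\mathbb E(1+1/(2C_3))^X\le2$. ∎

## Appendix C: Proofs for Section 4.1

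### C.1 Proof of Lemma 2

In part 2, let $T$ be an admissible set of exactly $\ell$ voxels on which $f\ge\sqrt{A\lambda}$. We construct events $F_x$, $x\in V$, computable in polynomial time, such that
$$\mathbb P_0(F_x)\le n^{-2}\quad(x\in V),\qquad\mathbb P_f(F_x)\ge n^{-\delta}\quad(x\in T).\tag{16}$$
In a grid, $F_x$ depends only on voxels within sup-distance $R=\lfloor n^\delta\rfloor$ of $x$. In the free geometry it depends only on $y_x$.

Given these events, split the grid into residue classes modulo $2R+1$. In the free geometry use a single class. Within a class the events are independent. Reject if at least $M$ events occur in some class.

Under the null, a union bound gives rejection probability at most $n^Mn^{-2M}\le e^{-M}$. Under the alternative, some class has expected count at least
$$\ell n^{-\delta}/(3n^\delta)^3\ge n^{2\delta}/27\ge8M.$$
Chernoff's inequality bounds the probability of a count below $M$ by $e^{-M}$. It remains to establish (16).

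**Free.** Take $F_x=\{y_x\ge2\sqrt{\log n}\}$ and $A\ge4$.

**Volume.** Let $b=\lceil\delta\log n\rceil$. Let $F_x$ be the event that $x$ lies in a component of $\{v:y_v\ge\sqrt A\}$ with at least $b$ voxels. At most $(6e)^b$ connected $b$-sets contain $x$, so $\mathbb P_0(F_x)\le(6e^{1-A/2})^b\le n^{-2}$ for large $A$. For $x\in T$, one such set lies inside $T$, so $\mathbb P_f(F_x)\ge2^{-b}\ge n^{-\delta}$.

**Surface.** All distances here are in the sup norm. Let $D=2^I$ be the largest power of two with $2^{10D}\le n^\delta/2$. Then $D\ge\delta\log n/20$ for large $n$. Put $J_i=5\cdot2^{I-i}$ and $R_i=2^{J_i}$.

Let $Y^{(0)}=y$, extended by zero to $\mathbb Z^2$. For $0\le i<I$, define
$$Y_b^{(i+1)}=\frac1{2R_i\sqrt{J_i}}\sum_{\{x,x'\}}\frac{Y_x^{(i)}Y_{x'}^{(i)}}{|x-x'|},$$
where the sum is over unordered pairs of distinct sites in $R_ib+\{0,\dots,R_i-1\}^2$. A site at level $i$ corresponds to a voxel square of side $R_0\cdots R_{i-1}\le2^{10D}$. Write $x^{(i)}$ for the site whose square contains voxel $x$.

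Variables at the same level are independent and have nonnegative means. Under the null they have mean zero and variance at most one. This follows by induction from
$$\sum_{\{x,x'\}}|x-x'|^{-2}\le4R_i^2(1+\log R_i)\le4R_i^2J_i.$$

Let $\mu_0=\sqrt{A/\log n}$ and $\mu_{i+1}=c_1\mu_i^2\sqrt{J_i}$, for a small absolute constant $c_1$. We claim that for every $x\in T$, some site within distance 1 of $x^{(i)}$ has $\mathbb E_fY^{(i)}\ge\mu_i$. This is clear for $i=0$.

Assume the claim at level $i$. Since $|T|\ge n^{6\delta}$, there is a path in $T$ from $x$ to a voxel at distance at least $2R_0\cdots R_i$. Replace each voxel of the path by a site supplied by the claim, and erase loops. This gives a sequence of distinct sites with steps at most 3 and end-to-end distance at least $2R_i-3$.

Keep the first $p=R_i/4$ sites. They lie in at most four squares of level $i+1$, all indexed within distance 1 of $x^{(i+1)}$. One square contains at least $p/4$ of them, at positions $j_1<\dots<j_{p/4}$ in the sequence. For $1\le h\le p/8$ we have $\sum_a(j_{a+h}-j_a)\le hp$. Cauchy–Schwarz therefore gives
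$$\sum_a\frac1{3(j_{a+h}-j_a)}\ge\frac{(p/8)^2}{3hp}.$$
Since $J_i\ge10$, the sum over $h$ is at least $cR_iJ_i$. All other pairs have nonnegative mean, so the claim holds at level $i+1$.

The numbers $a_i=c_1\mu_i\sqrt{J_i/2}$ satisfy $a_{i+1}=a_i^2$ and $a_0^2\ge c_1^2A\delta/8$. For large $A$ we thus have $\mu_I\ge a_0^D\ge6n$.

Let $F_x$ be the event that $|Y_b^{(I)}|\ge3n$ at one of the nine sites within distance 1 of $x^{(I)}$. It depends only on voxels within distance $R$ of $x$. Chebyshev's inequality gives $\mathbb P_0(F_x)\le n^{-2}$.

For $x\in T$, one of these nine variables, say $Y$, has $\mathbb E_fY^2\ge36n^2$. It is a polynomial of degree at most $D$ in standard Gaussians, so $\mathbb E_fY^4\le9^D(\mathbb E_fY^2)^2$ by hypercontractivity (Janson, 1997, Chapter 5). The Paley–Zygmund inequality gives
$$\mathbb P_f(|Y|\ge3n)\ge\tfrac9{16}\,9^{-D}\ge n^{-\delta}.\qquad∎$$

### C.2 Proof of Theorem 2

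The matrices $\boldsymbol W^\pm$ are independent, with mean $\boldsymbol\Theta/\sqrt2$ and standard Gaussian noise. Since $\mu^2\ge n^{-\delta/2}$, we have $M\le n^\delta$ and $r\le k/2$ for large $n$. There are at most $(2m)^r$ tests, which gives the running time.

By Lemma 2, both of the following hold with probability at least $1-(2m)^re^{-M}\to1$.

* No $r$-set of null rows is marked.
* In Case 1, every $r$-subset of $S_0$ is marked. With the true signs, its normalized sum has mean at least $\mu\sqrt{r/2}\ge\sqrt{A\lambda}$ on $T_0$ and zero elsewhere.

The first statement settles Case 0. In Case 1, every chosen set meets $S_0$, so $q\le r|S_0|$. By maximality, fewer than $r$ elements of $S_0$ lie outside $S'$.

Condition on $\boldsymbol W^+$. The statistic in Step 4 is chi-squared with $q$ degrees of freedom. Its noncentrality $B$, the sum of the squared means, is zero off $T_0$ and at least $\mu^2|S_0|/4$ on $T_0$. Such a variable lies in
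$$\Big[\,q+B-2\sqrt{(q+2B)x},\ \ q+B+2\sqrt{(q+2B)x}+2x\,\Big]$$
with probability at least $1-2e^{-x}$ (Birgé, 2001, Lemma 8.1). On $T_0$ we have $B/(\sqrt{qx}+x)\to\infty$, because $\mu^4k/(r\log n)\to\infty$ and $\mu^2k/\log n\to\infty$. A union bound over voxels gives $\hat T=T_0$ with probability tending to one.

Finally, with probability at least $1-2/m$, every noise row sum over $T_0$ has absolute value at most $2(|T_0|\log m)^{1/2}$. Since $\mu\sqrt\ell>4\sqrt{\log m}$ for large $n$, Step 5 returns $S_0$. ∎

## Appendix D: Proofs for Section 4.2

Take $T$ and $\kappa$ from Lemma 1, and write $b=|T\cap T'|$. Conditions (1) and (2) give $\log(m/k^2)\ge2\epsilon^2\log n$.

**Proof of Theorem 3(a).** Let $S$ be an independent uniform $k$-subset, and put $\boldsymbol\Theta=\mu\boldsymbol 1_S\boldsymbol 1_T^\top$. In a Gaussian mean model, the supremum of the displayed ratio over degrees at most $D$ equals
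$$\sum_{j=1}^D\mathbb E\langle\boldsymbol\Theta,\boldsymbol\Theta'\rangle^j/j!,$$
where $\boldsymbol\Theta'$ is an independent copy (Kunisky et al., 2019, Theorem 2.6).

Here $\langle\boldsymbol\Theta,\boldsymbol\Theta'\rangle=\mu^2ab$ with $a=|S\cap S'|$. Lemma 1 gives $\mathbb Eb^j\le3j!/\kappa^j$, so the sum is at most $3\,\mathbb E\sum_{j=1}^D(\mu^2a/\kappa)^j$. For $y\ge0$,
$$\sum_{j=1}^Dy^j\le\max(1,2y)^D\le e^{2yD/e}.$$
Also $\mathbb P(a=i)\le(k^2/m)^i/i!$, and $a=0$ contributes nothing. For $D\le(\kappa/\mu^2)\log(m/k^2)$, the sum is therefore at most
$$3\sum_{i\ge1}\frac{(k^2/m)^{(1-2/e)i}}{i!}\longrightarrow0.\qquad∎$$

**Proof of Theorem 3(b).** Choose $c$ so that $\mu^2\le\kappa$. Fix a query $\phi$, with means $p_0$ under $P_0$ and $p_T$ under $P_T$. Say that $T$ is *exposed* if $p_0$ is not a permitted answer under $P_T$. In that case $\Delta=|p_T-p_0|$ satisfies
$$0<\operatorname{Var}_0\phi\le p_0(1-p_0)\le p_T(1-p_T)+\Delta\le2m\Delta^2.$$

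Let $\mathcal A$ be the set of exposed $T$ for which $p_T-p_0$ has a given sign, and suppose it has prior probability $\pi>0$. The likelihood ratios of $N(\mu\boldsymbol 1_T,I_n)$ and $N(\mu\boldsymbol 1_{T'},I_n)$ have inner product $e^{\mu^2b}$ in $L^2(P_0)$. Averaging over $\mathcal A$ and applying Cauchy–Schwarz gives
$$\frac1{2m}\le\Big(\frac{2k}m\Big)^2\,\mathbb E\big[e^{\mu^2b}\mid T,T'\in\mathcal A\big]\le\Big(\frac{2k}m\Big)^2\Big(\frac3{\pi^2}\Big)^{\mu^2/\kappa}.$$
The last step uses Jensen's inequality and Lemma 1. Counting both signs, each query exposes prior mass at most
$$2\sqrt3\,\big(m/(8k^2)\big)^{-\kappa/(2\mu^2)}.$$

Let the oracle answer $p_0$ whenever this is permitted. For each value of the algorithm's randomness, the runs under $P_0$ and $P_T$ agree unless a query of the null run exposes $T$. Success probability $2/3$ requires them to differ with probability at least $1/3$. Hence the number of queries is at least $\frac1{11}(m/(8k^2))^{\kappa/(2\mu^2)}$. For small $c$ and large $n$, this is at least $n^{c\lambda/\mu^2}$. ∎

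**Proof of Corollary 1.** For the upper bound, apply Lemma 2 with $M=\lceil\log n\rceil$. For the lower bound, use the prior of Lemma 1, or that of Theorem 1 for paths with known endpoints. When $\mu^2=o(\kappa)$, the chi-squared divergence of the mixture from the null is
$$\mathbb Ee^{\mu^2b}-1\le3^{\mu^2/\kappa}-1\longrightarrow0.$$
The total variation distance therefore tends to zero. ∎
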